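# Online Performative Decision Making with Reversible Latent Dynamics

Claude

*Autonomous unpublished manuscript*

A decision that moves a population can often be undone, but undoing a small error need not be cheap. We study online control of a population whose latent state follows unknown linear-in-feature dynamics and is estimated from $n$ samples per period. Chen and Hanasusanto (2026) prove sublinear regret under recoverability, which makes the cost of an error at most proportional to its size, and linear regret under irreversibility. We determine what happens between these cases. If a displacement of size $\delta$ costs at most $\omega(\delta)$ in optimal value, the minimax long-run regret per period is of order $\inf_\delta \omega(\delta)/\log(1+\delta\sqrt n)$, up to one logarithmic factor. For systems with value span $D$ and Lipschitz constant $\Lambda>1$, it is $(2+o(1))D\log\Lambda/\log n$. One algorithm attains all these rates without being given any recovery parameter. A reset action replaces $\log n$ by $\log(nH)$, where $H$ is the horizon, and no better rate is possible. Reversibility therefore suffices for learning, but the required sample size can be exponential in the inverse accuracy.

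*Key words:* performative decision making; online learning; latent states; minimax regret; reversibility; robust dynamic programming

## 1. Introduction

Many interventions carry a setup cost. Reopening an outreach campaign, reissuing prices, or reconfiguring a toll system may return a population to a desired state, yet a tiny adjustment can cost as much as a large one. When the population is observed only through samples, every correction leaves a residual error that may grow and require another.

Chen and Hanasusanto (2026) formulate such problems as single-trajectory control of a latent population statistic. Their guarantees rest on *recoverability*: an action at one state can be matched at another with comparable reward and a contracted next-state discrepancy. Their planner takes the recovery constants as inputs and prunes its confidence model to a recoverable core. Their linear lower bound uses a system whose first action is permanent. Systems with setup costs fall under neither result.

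This raises the question we study: what can be learned when mistakes are reversible, but the cost of reversing them is not proportional to their size?

**Informal main result.** Let $\omega(\delta)$ bound the loss in optimal total reward caused by a displacement of size $\delta$. Let $\Lambda>1$ bound the one-step expansion of the dynamics. Up to one logarithmic factor in $n$,

$$\text{minimax long-run regret per period}\ \asymp\ \inf_{0<\delta\le1}\frac{\omega(\delta)}{\log(1+\delta\sqrt n)}.$$

An error of size $n^{-1/2}$ cannot be seen. It takes about $\log_\Lambda(1+\delta\sqrt n)$ periods to reach size $\delta$, and then costs $\omega(\delta)$ to repair. The formula selects the cheapest repair size. Logarithmic factors are omitted in the first two rows below.

| Cost of a displacement | Regret per period | Batch size for regret $\varepsilon$ per period |
|---|---|---|
| Proportional, $\omega(\delta)=L\delta$ | $n^{-1/2}$ | $\varepsilon^{-2}$ |
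| Concave, $\omega(\delta)=\delta^\gamma$ | $n^{-\gamma/2}$ | $\varepsilon^{-2/\gamma}$ |
| Fixed, $\omega(0+)=D>0$ | $(2+o(1))D\log\Lambda/\log n$ | $\Lambda^{(2+o(1))D/\varepsilon}$ |

We make three contributions.

- We give a finite-grid algorithm whose regret bound needs no recovery assumption. With growing batches, its regret is sublinear whenever the span of the optimal value is sublinear in the horizon. On recoverable systems it attains the known order $\widetilde O(\sqrt H+H/\sqrt n)$ without a core or recovery constants.
- We prove the formula above for every concave $\omega$, with the sharp constant for fixed costs. The lower bound uses one smooth scalar system that is known to the decision maker.
- We show that even with an exact reset, the worst-case regret is of order $H/\log(nH)$, and we identify the best dimension-independent constant.

### 1.1. Related Work

**Performative decisions and population control.** Performative prediction (Perdomo et al. 2020) and its stateful version (Brown et al. 2022) mainly concern equilibria of retraining. Golowich et al. (2024) and Lu et al. (2025) control linear population dynamics against comparators that mix. The closest work is Chen and Hanasusanto (2026), whose model and benchmark we adopt. They observe that a span bound does not suffice for their analysis. To our knowledge, no regret rate was known in this model under a span bound or a non-Lipschitz value modulus.

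**Diameter, span, and nonlinear control.** In finite Markov decision processes, bounded diameter or span gives square-root regret (Jaksch et al. 2010, Fruit et al. 2018). The continuous-state extension of Ortner and Ryabko (2012) requires transitions that are Hölder in total variation, which excludes typical deterministic dynamics. Kakade et al. (2020) obtain square-root episodic regret for linear-in-feature dynamics with Gaussian process noise and exactly observed states. Our lower bounds rule out polynomial rates when the noise instead lies in the state measurement, even if that noise is polynomially small.

**Optimism and robustness.** Our division into known and unknown pairs comes from R-MAX (Brafman and Tennenholtz 2002) and the KWIK framework (Li et al. 2011). The planning step is robust dynamic programming (Iyengar 2005). Ho et al. (2021) combine consistent models with robust controllers to bound mistakes, and Curi et al. (2021) combine optimism with pessimism against an external adversary. Here the adversary stands in for sampling error, and we show that its cost is minimax optimal.

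**Information constraints in control.** Data-rate theorems relate instability to the information needed for stabilization (Tatikonda and Mitter 2004, Kawan 2020). Our formula resembles the reciprocal of a capacity per unit cost (Verdú 1990). The first lower bound applies the variation method of Lasota and Yorke (1973) to posterior densities.

### 1.2. Paper Organization and Notation

**Paper Organization.** Section 2 introduces the model and the recovery modulus. Section 3 presents the algorithm, and Section 4 derives its rates. Section 5 gives the lower bounds and treats resets. Section 6 concludes. The value estimate in Proposition 1 is proved in the text, and the theorems are proved in the appendices.

**Notation.** Vector norms are Euclidean, and $\operatorname{span}(V)=\sup V-\inf V$. Value functions are indexed by the number of periods *remaining*. The positive constants $c,C$ may change between lines and never depend on $n$ or $H$.

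## 2. Model and Online Decision Problem

### 2.1. Latent Linear Model and Observations

The population in period $t$ is a distribution $d_t$ with latent state $x_t=\mathbb E_{Z\sim d_t}[\psi(Z)]$ in a compact set $\mathcal X\subset\mathbb R^m$. The decision maker sees $n$ independent samples from $d_t$ and chooses $a_t$ in a compact set $\mathcal A$. It then sees the average reward $\bar Y_t$ of a second, independent batch of size $n$. The mean reward is $r_\star(x_t,a_t)$, and the next latent state is $x_{t+1}=T_\star(x_t,a_t)\in\mathcal X$.

**Assumption 1 (Bounded Lipschitz linear model).** *The map $F_\star=(r_\star,T_\star)$ equals $W_\star\phi$, where $\phi:\mathcal X\times\mathcal A\to\mathbb R^q$ is known and $W_\star$ is unknown. A known constant $B\ge1$ bounds $\|\psi\|$, $\|\phi\|$, $\|W_\star\|_{\rm op}$, $|r_\star|$, and the Lipschitz constants of $F_\star$ in the state and in the action. The error $\bar Y_t-r_\star(x_t,a_t)$ is conditionally mean-zero and $B/\sqrt n$-sub-Gaussian.*

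This follows from Assumptions 1–4 of Chen and Hanasusanto (2026) by stacking their reward and transition features. It is in force throughout. We fix $\Lambda>1$ such that every $T_\star(\cdot,a)$ is $\Lambda$-Lipschitz.

### 2.2. Benchmark and Regret

For $s\ge0$, set $V_0^s=0$ and

$$V_h^s(x)=\sup_{a\in\mathcal A}\Big\{r_\star(x,a)+\inf_{y\in\mathcal X:\ \|y-T_\star(x,a)\|\le s}V_{h-1}^s(y)\Big\}.\tag{1}$$

This is the optimal value when an adversary may displace each next state by $s$. The full-information value is $V_h^\star=V_h^0$, and

$$\operatorname{Reg}(H)=V_H^\star(x_1)-\sum_{t=1}^Hr_\star(x_t,a_t).$$

### 2.3. The Recovery Modulus

**Definition 1 (Recovery modulus).** A modulus is a nonzero, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It may jump at zero. A system has recovery modulus $\omega$ if

$$|V_h^\star(x)-V_h^\star(y)|\le\omega(\|x-y\|)\qquad\text{for all }h\ge0\text{ and }x,y\in\mathcal X.$$

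**Example 1 (Recoverable systems).** Suppose every action at $x$ can be matched at $y$ with reward gap at most $L_r\|x-y\|$ and next-state gap at most $\alpha\|x-y\|$, where $\alpha<1$. Matching repeatedly gives $\omega(\delta)=L_r\delta/(1-\alpha)$.

**Example 2 (Reversible systems).** The condition $\operatorname{span}(V_h^\star)\le D$ for all $h$ corresponds to $\omega(\delta)=D$ for $\delta>0$. It holds with $D=2Bh_0$ if every state can be steered to every other within $h_0$ periods.

Our rates are expressed through

$$\Gamma_\omega(s)=\inf_{0<\delta\le1}\frac{\omega(\delta)}{\log(1+\delta/s)}.$$

Concavity of $\omega$ and of the logarithm gives, for $s>0$ and $K\ge1$,

$$\Gamma_\omega(s)\le\Gamma_\omega(Ks)\le K\Gamma_\omega(s),\qquad \omega(1)s\le\Gamma_\omega(s)\le\frac{\omega(1)}{\log(1+1/s)}.\tag{2}$$

## 3. Optimistic Planning Against Small Displacements

The planner is optimistic about state-action pairs that it cannot yet predict. At all other pairs, it is pessimistic about the remaining error. This pessimism takes the place of the recoverable core: a plan earns no credit for outcomes that require more precision than the samples provide.

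### 3.1. Known Pairs

For $n\ge2$, define

$$\beta=9B\sqrt{\frac{\log n}{n}},\qquad J=2q\log_2(2n),\qquad \rho=6B\beta\sqrt J,\qquad \ell=\min\{n,\lceil\sqrt H\rceil\}.\tag{3}$$

Thus $\rho\asymp(\log n)/\sqrt n$. Fix finite $(B/\sqrt n)$-nets $\mathcal X_n\subset\mathcal X$ and $\mathcal A_n\subset\mathcal A$. Let $\hat x_t$ be the point of $\mathcal X_n$ nearest to the average of $\psi$ over the state batch.

The algorithm keeps a memory of selected periods. Storing period $t$ adds the covariate $\phi_t=\phi(\hat x_t,a_t)$ and the response $O_t=(\bar Y_t,\hat x_{t+1})$. With sums taken over the memory, set

$$\Sigma=\beta^2I+\sum_t\phi_t\phi_t^\top,\qquad \widehat W=\sum_tO_t\phi_t^\top\Sigma^{-1},\qquad(\hat r,\widehat T)=\widehat W\phi.$$

A pair $(x,a)$ is *known* if $\phi(x,a)^\top\Sigma^{-1}\phi(x,a)\le1$.

### 3.2. Finite-Grid Planning

On the grids, set $U_0=0$ and $U_h(x)=\max_{a\in\mathcal A_n}Q_h(x,a)$. At unknown pairs let $Q_h(x,a)=+\infty$. At known pairs let

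$$Q_h(x,a)=\hat r(x,a)+\min\big\{U_{h-1}(y):y\in\mathcal X_n,\ \|y-\widehat T(x,a)\|\le\rho\big\},\tag{4}$$

with $\min\emptyset=+\infty$.

**Algorithm 1 (Displacement-Robust Optimism).**

1. Divide the horizon into blocks of $\ell$ periods. Empty the memory at the start and after every $\ell$ blocks.
2. At the start of each block, compute $Q_1,\dots,Q_\ell$ from the current memory.
3. In the $i$th period of the block, observe $\hat x_t$ and play a maximizer of $Q_{\ell-i+1}(\hat x_t,\cdot)$.
4. If the block played an unknown pair, store the first period in which it did so.

The algorithm uses neither $\omega$ nor $\Lambda$.

**Theorem 1 (Regret without a recovery assumption).** *For all $n\ge2$ and $H\ge1$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{Reg}(H)\le\frac H\ell\Big(\sup V_\ell^\star-\inf V_\ell^{2\rho}\Big)+2H\rho+9BJ\Big(\sqrt H+\frac Hn\Big).$$

The first term measures the sensitivity of the true system alone. Other statistically plausible models need not be stable or reversible.

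## 4. Regret Under a Recovery Modulus

Correcting every displacement at once costs $\omega(s)$ per period, which does not vanish for fixed costs. We therefore let displacements accumulate for $k$ periods before correcting them.

**Proposition 1 (Value lost to small displacements).** *Fix $s>0$ and an integer $k\ge1$. Let*

$$e_k=s\,\frac{\Lambda^k-1}{\Lambda-1},\qquad b_k=\frac{Be_k}{\Lambda-1}.$$

*For every $h$,*

$$\sup V_h^\star-\inf V_h^s\le\frac hk\big(\operatorname{span}(V_k^\star)+b_k\big)+2Bk.\tag{5}$$

*If the system has recovery modulus $\omega$, then also*

$$V_h^\star(x)-V_h^s(x)\le\lceil h/k\rceil\big(\omega(e_k)+b_k\big)\qquad\text{for all }x\in\mathcal X.\tag{6}$$

*Proof.* Take $j\le\min\{k,h\}$ and a true trajectory $x_0,a_0,\dots,x_j$. Play the same actions from $x_0$ while each next state is displaced by at most $s$. Since $e_{i+1}=\Lambda e_i+s$, the $i$th state is within $e_i$ of $x_i$. Also $\sum_{i<k}e_i\le e_k/(\Lambda-1)$. Unrolling (1) along these actions gives

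$$V_h^s(x_0)\ge\sum_{i<j}r_\star(x_i,a_i)-b_k+\inf_{\|y-x_j\|\le e_k}V_{h-j}^s(y).\tag{7}$$

For $h\ge k$, apply (7) to an optimal $k$-period trajectory. This gives $\inf V_h^s\ge\inf V_k^\star-b_k+\inf V_{h-k}^s$. Moreover, $\sup V_h^\star\le\sup V_k^\star+\sup V_{h-k}^\star$. Iterating until fewer than $k$ periods remain proves (5).

For (6), let $\Delta_h=\sup(V_h^\star-V_h^s)$. Apply (7) to the first $j=\min\{k,h\}$ steps of an optimal $h$-period trajectory. The infimum in (7) is at least $V_{h-j}^\star(x_j)-\omega(e_k)-\Delta_{h-j}$. Hence $\Delta_h\le\omega(e_k)+b_k+\Delta_{h-j}$, and induction finishes the proof. □

Substituting (5) into Theorem 1 with $k$ fixed gives the following consequence.

**Corollary 1 (Sublinear span implies sublinear regret).** *Fix a system, and let $n,H\to\infty$ with $\log n=o(\sqrt H)$. Then Algorithm 1 satisfies*

$$\limsup\frac{\mathbb E\operatorname{Reg}(H)}H\le\inf_{k\ge1}\frac{\operatorname{span}(V_k^\star)}k.$$

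With growing batches, linear regret therefore requires a value gap between states that grows linearly with the horizon. In this sense irreversibility is the only obstruction to learning.

**Theorem 2 (Regret under a recovery modulus).** *Suppose the system has recovery modulus $\omega$. For all $n\ge2$ and $H\ge1$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{Reg}(H)\le CH\,\Gamma_\omega\Big(\frac{\log n}{\sqrt n}\Big)+C\sqrt H\log n.$$

*If $\omega(0+)=D>0$, then*

$$\mathbb E\operatorname{Reg}(H)\le(2+o(1))\frac{D\log\Lambda}{\log n}H+C\sqrt H\log n.$$

*Here $C$ depends only on $B,q,\Lambda,\omega$, and $\operatorname{diam}(\mathcal X)$. The $o(1)$ term vanishes as $n\to\infty$, uniformly in $H$.*

By (2), the first term of the general bound is at most $CH(\log n)\Gamma_\omega(n^{-1/2})$.

## 5. Lower Bounds

### 5.1. Optimality for Every Modulus

The true system is deterministic and contains no adversary, so the pessimism in (4) might seem wasteful. We show that its cost cannot be avoided.

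Fix $\Lambda>1$ and a modulus $\omega$, and let $\theta=1/(8\Lambda)$. Choose a smooth odd map $f:[-2,2]\to[-1/2,1/2]$ with $0<f'\le\Lambda$ and $f(y)=\Lambda y$ for $|y|\le2\theta$. An action buys a correction $u$ at price $\pi$:

$$\begin{gathered}\mathcal X=[-1,1],\qquad\mathcal A=\{(u,\pi):|u|\le1,\ \omega(|u|)\le\pi\le\omega(1)\},\\ T_\star(x,a)=f(x+u),\qquad r_\star(x,a)=-(x+u)^2-\pi.\end{gathered}\tag{8}$$

The population with latent state $x$ is the law of two independent signs $Z_1,Z_2\in\{-1,1\}$ with mean $x$. Take $\psi(Z)=Z_1$ and sample reward $-(Z_1+u)(Z_2+u)-\pi$.

**Theorem 3 (Cost of concave corrections).** *System (8) satisfies Assumption 1 and has recovery modulus $\omega$. Let $x_1$ be uniform on $[-1/2,1/2]$. For all $n,H\ge1$, every algorithm, even one that knows the model, satisfies*

$$\mathbb E\operatorname{Reg}(H)\ge cH\,\Gamma_\omega(n^{-1/2})-C.$$

*If $\omega(0+)=D>0$, then as $n\to\infty$, uniformly in $H$,*

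$$\mathbb E\operatorname{Reg}(H)\ge(2-o(1))\frac{D\log\Lambda}{\log n}H-C.$$

*The constants depend only on $\Lambda$ and $\omega$.*

Dividing Theorems 2 and 3 by $H$ and letting $H\to\infty$ gives the informal main result. When $\omega$ jumps at zero, only the size of that jump enters the leading term.

### 5.2. The Value of a Reset

The preceding bound exploits a state that can never be pinned down. A reset removes this difficulty, because any trajectory can then be replayed and measured repeatedly.

**Assumption 2 (Reset with loss at most $D$).** *A known action $a_\circ$ satisfies, for all $x\in\mathcal X$ and $h\ge0$,*

$$T_\star(x,a_\circ)=x_1,\qquad V_{h+1}^\star(x)\le r_\star(x,a_\circ)+V_h^\star(x_1)+D.$$

**Theorem 4 (Regret with resets).** *Fix $D>0$, $\Lambda>1$, and $A>0$. Let $H\to\infty$ with $1\le n\le H^A$.*

*(a) Under Assumptions 1 and 2, an algorithm that knows $\Lambda$ achieves*

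$$\mathbb E\operatorname{Reg}(H)\le(2+o(1))\frac{D\log\Lambda}{\log(nH)}H.$$

*(b) For every integer $N\ge1$ and $\kappa\in(0,1/3)$, there is a family of systems with $m=N+2$ and fixed features that satisfies both assumptions and $\operatorname{span}(V_h^\star)\le D$. Every algorithm has, on some member of this family,*

$$\mathbb E\operatorname{Reg}(H)\ge\Big(\frac{2(1-3\kappa)}{1+2/N}-o(1)\Big)\frac{D\log\Lambda}{\log(nH)}H.$$

The order $H/\log(nH)$ is thus already optimal in dimension three, and no constant smaller than $2$ is valid in all dimensions. In particular, bounded span, an exact reset, and $H^{100}$ samples per period together do not guarantee regret $O(H^{0.999})$.

## 6. Conclusion

Reversibility makes a latent population learnable, while the cost of small corrections determines how many samples learning takes. Proportional costs give polynomial sample sizes, and a fixed cost can make them exponential. Planning against small displacements adapts to all these cases.

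Several limits remain. The general upper and lower bounds differ by up to a factor $\log n$, and the grids grow exponentially with the dimension. Our lower bounds also require expansion, so they do not determine the rate for nonexpansive systems.

## Appendix A: Regret Proofs

Call period $t$ *accurate* if $\|\hat x_t-x_t\|\le\beta$ and $|\bar Y_t-r_\star(x_t,a_t)|\le\beta$.

Given the past, the state-batch average has expected error at most $B/\sqrt n$. Changing one sample changes this error by at most $2B/n$. By the bounded-differences inequality, the error exceeds $B(1+\sqrt{6\log n})/\sqrt n$ with probability at most $n^{-3}$. Projection onto $\mathcal X_n$ at most doubles the error and adds $B/\sqrt n$, for a total of at most $\beta$. Together with the sub-Gaussian reward bound, this shows that a period is inaccurate with probability at most $3n^{-3}$.

**Lemma 1 (Memory size and prediction).** *The memory never holds more than $J$ periods. If each stored period and its successor are accurate, then every known pair satisfies*

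$$\|\widehat W\phi(x,a)-F_\star(x,a)\|\le4B\beta\sqrt J.$$

*Proof.* Storing an unknown pair at least doubles $\det\Sigma$. After $j$ additions, the determinant–trace inequality and $B^2/\beta^2\le n$ give $2^j\le(1+jn/q)^q$. Thus $u=j/q$ satisfies $2^u\le1+un$. If $u>2\log_2(2n)\ge4$, then $2^u>2n\,2^{u/2}\ge2nu$, a contradiction. Hence $j\le J$.

Write $O_t=W_\star\phi_t+\xi_t$. Accuracy gives $\|\xi_t\|\le(B+2)\beta\le3B\beta$. For $\phi=\phi(x,a)$,

$$(\widehat W-W_\star)\phi=\sum_t\xi_t\,\phi_t^\top\Sigma^{-1}\phi-\beta^2W_\star\Sigma^{-1}\phi.$$

At a known pair, $\sum_t(\phi_t^\top\Sigma^{-1}\phi)^2\le1$ and $\beta\|\Sigma^{-1}\phi\|\le1$. Cauchy–Schwarz bounds the right side by $3B\beta\sqrt J+B\beta$. □

**Lemma 2 (Reward in a block).** *Suppose the accuracy hypothesis of Lemma 1 holds. If a complete block starts in period $\tau$, has only accurate periods, and plays only known pairs, then its total mean reward is at least $V_\ell^{2\rho}(\hat x_\tau)-2\ell\rho$.*

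*Proof.* At a known pair, the set in (4) contains the grid point nearest to $T_\star(x,a)$, so it is nonempty.

*Optimism.* We show by induction that $U_h\ge V_h^{2\rho}-h\rho$ on $\mathcal X_n$. Fix $x\in\mathcal X_n$ and $a\in\mathcal A$, and let $a'$ be the nearest grid action. If $(x,a')$ is unknown, then $U_h(x)=+\infty$. Otherwise Lemma 1 gives $\|\widehat W\phi(x,a')-F_\star(x,a)\|\le\rho$. Every $y$ in the minimum defining $Q_h(x,a')$ is then within $2\rho$ of $T_\star(x,a)$. Therefore

$$U_h(x)\ge r_\star(x,a)+\inf_{\|y-T_\star(x,a)\|\le2\rho}V_{h-1}^{2\rho}(y)-h\rho.$$

Taking the supremum over $a$ completes the induction.

*Execution.* At each played pair, $\hat r(\hat x_t,a_t)\le r_\star(x_t,a_t)+\rho$. Before the last period of the block,

$$\|\hat x_{t+1}-\widehat T(\hat x_t,a_t)\|\le\beta+B\beta+4B\beta\sqrt J\le\rho.$$

With $h$ periods left in the block, (4) thus gives $U_h(\hat x_t)\le r_\star(x_t,a_t)+\rho+U_{h-1}(\hat x_{t+1})$, where the last term is zero for $h=1$. Chaining these inequalities and applying optimism proves the lemma. □

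*Proof of Theorem 1.* Let $g=\ell^{-1}\inf V_\ell^{2\rho}\in[-B,B]$. Call the time between two memory erasures a *stretch*. A stretch has at most $\ell^2\le n^2$ periods, so it contains an inaccurate period with probability at most $3/n$.

In a fully accurate stretch, Lemmas 1 and 2 show that all but $J$ complete blocks earn at least $g-2\rho$ per period. The expected number of periods not covered by this guarantee is at most

$$\ell J\lceil H/\ell^2\rceil+\ell+\frac{3H}n\le4J\Big(\sqrt H+\frac Hn\Big).$$

Here we used $\ell\le2\sqrt H$, $H/\ell\le\sqrt H+H/n$, and $J\ge4$. Each such period earns at least $g-2B$. The expected total reward is therefore at least $Hg-2H\rho-8BJ(\sqrt H+H/n)$.

Splitting the benchmark trajectory into blocks gives $V_H^\star(x_1)\le(H/\ell)\sup V_\ell^\star+2B\ell$. Since $2B\ell\le BJ\sqrt H$, the theorem follows. □

*Proof of Theorem 2.* Set $s=2\rho$. If $s>1$, the first claim follows from $\operatorname{Reg}(H)\le2BH$ and (2). Otherwise fix $\delta\in[s,1]$ and let

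$$k=\big\lfloor\log_\Lambda\big(1+(\Lambda-1)\delta/s\big)\big\rfloor\ge1,$$

so that $e_k\le\delta$. Theorem 1, inequality (6), and $\operatorname{span}(V_\ell^\star)\le\omega(\operatorname{diam}\mathcal X)$ give

$$\mathbb E\operatorname{Reg}(H)\le\frac Hk\Big(\omega(\delta)+\frac{B\delta}{\Lambda-1}\Big)+CH\rho+C\sqrt H\log n.\tag{9}$$

We have $k\ge c\log(1+\delta/s)$ and $\delta\le\omega(\delta)/\omega(1)$. For $\delta'<s$, concavity gives $\omega(\delta')/\log(1+\delta'/s)\ge\omega(s)$. Restricting the infimum in $\Gamma_\omega(s)$ to $[s,1]$ thus increases it by at most a factor $1/\log2$. Optimizing (9) over $\delta$ and applying (2) proves the first claim.

For the second, take $\delta=1/\log n$ with $n$ large. The parenthesis in (9) tends to $D$, while $k\sim\log n/(2\log\Lambda)$ and $\rho=o(1/\log n)$. □

## Appendix B: Lower Bound Proof

*Proof of Theorem 3.* We first verify the model conditions. We then show that the posterior rarely concentrates far below the scale $n^{-1/2}$, and convert this into a lower bound on correction costs.

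*Model conditions.* The set $\mathcal A$ is compact because $\omega$ is lower semicontinuous. Assumption 1 holds with $\phi=((x+u)^2,\pi,f(x+u))$. The optimal cost $P_h=-V_h^\star$ satisfies

$$P_h(x)=\min_{|y-x|\le1}\{\omega(|y-x|)+g_h(y)\},\qquad g_h(y)=y^2+P_{h-1}(f(y)).$$

Suppose $P_{h-1}$ is even and nondecreasing in $|x|$. Then $g_h$ has the same properties. Projecting $y$ onto the segment between $0$ and $x$ increases neither $|y|$ nor $|y-x|$, so the minimum may be taken over all $y\in[-2,2]$. Scaling $(x,y)$ by a factor in $[-1,1]$ shows that $P_h$ inherits both properties. Subadditivity of $\omega$ now gives $|P_h(x)-P_h(x')|\le\omega(|x-x'|)$. Choosing $y=0$ gives $P_H\le\omega(1)$.

*Posterior variation.* By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Write $y_t=x_t+u_t$ and

$$\mathcal L=\mathbb E\sum_{t=1}^H(y_t^2+\pi_t),\qquad\text{so that}\qquad\mathbb E\operatorname{Reg}(H)\ge\mathcal L-\omega(1).$$

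Until the final paragraph, constants depend only on $\Lambda$ and the fixed map $f$.

The two batches in period $t$ consist of $4n$ independent signs with mean $x_t\in[-1/2,1/2]$. We may regard all of them as drawn before the action. For the analysis, draw after the action a bit $I_t$ with success probability $\chi(y_t)$. Here $\chi$ is smooth, takes values in $[0,1]$, vanishes for $|y|\le\theta$, and equals one for $|y|\ge2\theta$.

Let $p_t$ be the density of $x_t$ given all earlier signs and bits. Let $\tilde p_t$ be the density of $y_t$ given also those of period $t$. Write $\operatorname{var}(p)$ for the total variation of a density $p$ as a function on $\mathbb R$. Each density here is supported on an interval of length at most one, so $\operatorname{var}(p)\ge2\|p\|_\infty\ge2$.

Consider an observation with finitely many outcomes and smooth likelihoods $\lambda_o(x)$. The product rule and $\sum_o\lambda_o=1$ bound the expected variation of the posterior by

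$$\sum_o\operatorname{var}(p\lambda_o)\le\operatorname{var}(p)+\int p\sum_o|\lambda_o'|.$$

For the signs, Cauchy–Schwarz bounds $\sum_o|\lambda_o'|$ by the square root of the Fisher information, which is $\sqrt{4n/(1-x^2)}\le3\sqrt n$. For the bit, the sum is $2|\chi'|$. Translation by the known $u_t$ preserves variation. Hence

$$\mathbb E[\operatorname{var}(\tilde p_t)\mid\text{earlier signs and bits}]\le\operatorname{var}(p_t)+C\sqrt n.\tag{10}$$

Since $p_{t+1}\circ f=\tilde p_t/f'$ and $f$ is increasing, $\operatorname{var}(p_{t+1})=\operatorname{var}(\tilde p_t/f')$. By the product rule and $\operatorname{var}(\tilde p_t)\ge2$, this is at most $C\operatorname{var}(\tilde p_t)$. If $I_t=0$, then $\tilde p_t$ is supported where $f'=\Lambda$, and it equals $\operatorname{var}(\tilde p_t)/\Lambda$.

*The corrected state is rarely tiny.* Fix $K\ge1$, and set

$$\nu_t=\frac{\operatorname{var}(p_t)}{K\sqrt n},\qquad\tilde\nu_t=\frac{\operatorname{var}(\tilde p_t)}{K\sqrt n}.$$

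Jensen's inequality and (10) give $\mathbb E\log(1+\tilde\nu_t)\le\mathbb E\log(1+\nu_t)+C/K$. The transition estimate gives

$$\log(1+\nu_{t+1})\le\log(1+\tilde\nu_t)-\log\Big(\frac{2\Lambda}{\Lambda+1}\Big)\mathbb 1\{\tilde\nu_t>1\}+CI_t.$$

Now $\nu_1\le2$ and $\sum_t\mathbb EI_t\le\mathcal L/\theta^2$. Summing over $t$ yields $\sum_t\Pr(\tilde\nu_t>1)\le C(1+H/K+\mathcal L)$.

Put $s=1/(K^3\sqrt n)$. When $\tilde\nu_t\le1$, the conditional probability of $|y_t|\le Ks$ is at most $2Ks\|\tilde p_t\|_\infty\le1/K$. Combining this with Markov's inequality for $y_t^2$, we obtain

$$\sum_{t=1}^H\Pr\big(|y_t|\le Ks\ \text{or}\ |y_t|>2\theta\big)\le C(1+H/K+\mathcal L).\tag{11}$$

*Corrections must offset the expansion.* Let $\varphi(x)=\log(s+|x|)$. If $Ks<|y|\le2\theta$, then $\varphi(f(y))-\varphi(y)\ge\log\Lambda-1/K$. For all $y$, this difference is at least $-C$, because $|f(y)|\ge|y|\min f'$. By (11),

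$$\mathbb E\sum_{t=1}^H[\varphi(x_{t+1})-\varphi(y_t)]\ge H\log\Lambda-C(1+H/K+\mathcal L).\tag{12}$$

On the other hand, the definition of $\Gamma_\omega$ gives

$$\varphi(x_t)-\varphi(y_t)\le\log(1+|u_t|/s)\le\frac{\pi_t}{\Gamma_\omega(s)}.$$

Also $\mathbb E[\varphi(x_{H+1})-\varphi(x_1)]\le\mathbb E\log\frac1{2|x_1|}=1$. The left side of (12) is therefore at most $1+\mathcal L/\Gamma_\omega(s)$. Rearranging gives

$$\mathbb E\operatorname{Reg}(H)\ge H\Big(\log\Lambda-\frac CK\Big)\frac{\Gamma_\omega(s)}{1+C\Gamma_\omega(s)}-1-\omega(1).$$

*Choice of $K$.* Taking $K=\max\{1,2C/\log\Lambda\}$ and using (2) proves the first claim. If $\omega(0+)=D$, then $\Gamma_\omega(s)\ge D/\log(1+1/s)$. Taking $K=\log n$ proves the second. □

## Appendix C: Reset Proofs

*Proof of Theorem 4(a).* Let $R=\lfloor H/\log^5H\rfloor$. Define $\beta,J,\rho$ and the grids with $nR$ in place of $n$, and include $a_\circ$ in the action grid. With $s=2\rho$, let $k$ be the largest integer such that $e_k\le1/\log H$. Then

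$$k\sim\frac{\log(nH)}{2\log\Lambda},\qquad k+J=O(\log H).$$

*Benchmark.* Let $S_k$ be the best total reward of $k$ actions from $x_1$ whose last action is $a_\circ$. Follow an optimal $h$-period plan for $k-1$ steps and apply Assumption 2. This gives $V_h^\star(x_1)\le S_k+D+V_{h-k}^\star(x_1)$ for $h\ge k$. Hence

$$V_H^\star(x_1)\le\frac Hk(S_k+D)+O(k).\tag{13}$$

*Exploration.* We emulate blocks of Algorithm 1 with length $k$ and batch size $nR$. Each block starts at $x_1$ and permits only $a_\circ$ in its last period. The memory is never erased.

Once $a_1,\dots,a_j$ have been chosen, where $0\le j\le k$, play the sequence $(a_1,\dots,a_j,a_\circ)$ exactly $R$ times. This supplies $nR$ independent samples whose feature mean is the latent state after $j$ actions. For $j\ge1$, it also supplies $R$ reward batches for $a_j$. The concentration bounds in Appendix A apply to these averages. The proofs of Lemmas 1 and 2 are unchanged, with the last action restricted to $a_\circ$ in (1) as well.

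Stop at the first block that plays only known pairs. This takes at most $J+1$ blocks, and hence at most $(J+1)(k+1)^2R=O(H/\log^2H)$ periods. All measurements are accurate with probability $1-o(1/H)$.

*Commitment.* Play a sequence attaining $S_k$ from $\hat x_1$ under displacements of size $s$. Since $\|\hat x_1-x_1\|\le s$, the reward loss is at most $B\sum_{i=1}^ke_i=o(1)$. By Lemma 2 and $k\rho=o(1)$, the action sequence of the final block has true reward at least $S_k-o(1)$.

Repeat that sequence for the rest of the horizon. It ends with a reset, so every repetition has the same mean reward. Comparison with (13) gives expected regret at most $(D+o(1))H/k+O(H/\log^2H)$, as required. □

*Proof of Theorem 4(b).* The state is $(y,\zeta,z)\in[0,1]^2\times[-2,2]^N$. The unknown parameters are $\eta\in(0,1]$ and $w\in[0,1]^N$. Write $\mathbf 1$ for the all-ones vector, and let $x_1=(1,\eta,\mathbf 1)$. There are three types of action.

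| Action | Next state | Reward |
|---|---|---|
| Reset | $(1,\eta,\mathbf 1)$ | $-\kappa Dy$ |
| Guess $v\in[0,1]^N$ | $(\min\{\Lambda y,1\},\eta,w-v)$ | $-\kappa Dy$ |
| Repair | $(\min\{\lVert z\rVert,\zeta\},\eta,\mathbf 1)$ | $-\kappa Dy-(1-3\kappa)D$ |

A sampled individual has independent coordinates with the prescribed means, supported on $\{0,1\}^2\times\{-2,2\}^N$. The map $\psi$ is the identity, and sample rewards use the first sampled coordinate in place of $y$.

*Model conditions.* Encode the action type by a unit vector. Take as features the type indicators multiplied by $1$, $y$, $v$, $\min\{\Lambda y,1\}$, and $\min\{\|z\|,\zeta\}$. These features are fixed and Lipschitz, and the dynamics are $\Lambda$-Lipschitz in the state.

Guessing $w$ and then repairing gives $y=0$, after which further guesses cost nothing. Hence $-(1-\kappa)D\le V_h^\star\le0$. Both the span bound and Assumption 2 follow.

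*A close guess is unlikely.* Set

$$G=\lceil(H\log H)^{1/N}\rceil,\qquad\eta=\frac1{G\sqrt{nH}\log H},\qquad w\in2\eta\{0,\dots,G-1\}^N.$$

Let $\mathcal E_w$ be the event that some guess satisfies $\|v-w\|<\eta$. Let $\mathbb P_w'$ be the law of an auxiliary system in which every repair produces $y=\eta$. The true and auxiliary systems agree until the first close guess, so they assign the same probability to $\mathcal E_w$.

Given the same actions, the states under $\mathbb P_w'$ and $\mathbb P_0'$ differ only in $z$, by either $w$ or zero. All coordinates of $z$ lie in $[-1,1]$. The Kullback–Leibler divergence per sampled individual is thus at most $\|w\|^2/3$. The chain rule and Pinsker's inequality give

$$\|\mathbb P_w'-\mathbb P_0'\|_{\rm TV}\le\sqrt{nH}\,\|w\|\le\frac{2\sqrt N}{\log H}.$$

Each guess is close to at most one candidate, so $\sum_w\mathbb P_0'(\mathcal E_w)\le H$. Some candidate therefore has true probability $\Pr_w(\mathcal E_w)\le(1+2\sqrt N)/\log H=o(1)$.

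*Cost without a close guess.* Outside $\mathcal E_w$, every repair produces $y=\eta$. Let $k=\lceil\log_\Lambda(1/\eta)\rceil$. A period can have $y<1$ only if one of the preceding $k$ periods was a repair. If there are $M$ repairs and $k\ge1/\kappa$, the total cost is at least

$$(1-3\kappa)DM+\kappa D(H-kM)_+\ge(1-3\kappa)\frac{DH}k.$$

Costs are always nonnegative, and the benchmark pays at most $D$. Finally,

$$k\le\Big(\frac12+\frac1N+o(1)\Big)\frac{\log(nH)}{\log\Lambda}.$$

Combining these estimates proves the claim. □
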